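\documentclass{amsart}

\usepackage{amssymb, amsmath}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\CC}{\mathbb{C}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}

\begin{document}

\title[Local controllability of the Fibonacci manipulator]{A short proof of the local controllability theorem for the Fibonacci manipulator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short, self-contained proof of a theorem of Lai, Loreti and Vellucci: if the rotation angle of their Fibonacci manipulator is $2\pi d/p\in(0,\pi)$, and its scaling ratio exceeds the Golden Ratio but not a threshold $q(p)$, then the asymptotic workspace contains a polygonal neighborhood of the origin. The proof uses the inequality $f_{m+n}\geq f_mf_n$ to show that binary length controls reach the same points as controls in $[0,1]$. It also yields the theorem on total lengths and, for even $p$, the larger threshold $q(p/2)$.
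\end{abstract}

\maketitle

\section{Introduction}

This note is concerned with the planar hyper-redundant manipulator of Lai, Loreti and Vellucci \cite{LLV}, and its purpose is to simplify the proof of their controllability results. The $n$-th link of the device is either retracted or extended to the length $f_n/q^n$, where $(f_n)$ is the Fibonacci sequence, and each junction either stays straight or turns by a fixed angle $\omega$.

Reachability problems of this kind are problems on expansions in non-integer bases, a point of view due to Chitour and Piccoli \cite{CP01}. On the real line the basic result is Kakeya's \cite{Kak14}: the subsums of a convergent positive series fill an interval if no term exceeds the sum of the later ones. Short proofs can be found in \cite{Nit11} and \cite{BKL21}. For complex bases with rational argument and constant weights, see \cite{KL09} and \cite{Lai12}. The bases for which the set of representable numbers is convex were determined, again for constant weights, in \cite[Lemma 7.2.3]{CKW17} and \cite[Theorem 3.4]{Esp26}.

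For Fibonacci weights, the only earlier proof of local controllability that we know is the one in \cite{LLV}.\footnote{Statements of \cite{LLV} are numbered as in its arXiv version.} It derives recursive relations for the tails of the series, deduces a family of tail estimates (Lemmas 11 and 14), and then follows the rescaled remainders of a greedy algorithm, first in the real and then in the complex case (Theorem 12 and Lemma 17). The real case is treated again by the same method in \cite{Lai15}.

\subsection{Brief description of the main results}
Let $\varphi=(1+\sqrt5)/2$ and $q>\varphi$. Theorem \ref{length} says that the total lengths of the manipulator fill an interval exactly when $q\leq1+\sqrt3$. Theorem \ref{workspace}, the main one, says that the asymptotic workspace contains a polygonal neighborhood of the origin if $\omega\in(0,\pi)$, $p\omega\in\pi\ZZ$ and $q\leq q(p)$. These statements contain Theorems 3 and 8 of \cite{LLV}, where $p\omega\in2\pi\ZZ$ is required.

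Both follow from Proposition \ref{relax}: under these assumptions, letting the length controls vary in $[0,1]$ does not enlarge the relevant reachable set. This set is therefore convex, and in the planar case it visibly contains the vertices of a regular polygon centered at the origin.

The simplification comes from the standard inequality $f_{m+n}\geq f_mf_n$. Kakeya's argument requires one tail estimate for each link. The inequality shows at once that the estimate for the initial link implies all the others, and the estimate for the initial link is the very condition $q\leq q(p)$. Thus we need no formulas or recursions for the tails and no analysis of greedy remainders, and a single argument serves for the line and the plane.

The overlapping of segments in our proof is Kakeya's mechanism, in the form explained in \cite{Nit11}. The grouping of parallel terms is already in \cite{KL09} and \cite{LLV}, and sums of segments are used for constant weights in \cite{Esp26}. Our contribution is to combine these ideas with the above inequality. No result of the cited papers is assumed.

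\subsection{Organization of the paper}
Section \ref{smodel} recalls the model and states the two theorems. They are proved in Section \ref{scontrol}, which ends with some complements on the threshold. Section \ref{sifs} is independent of these proofs and shortens the description, given in \cite{LLV}, of the reachable set through an iterated function system.

\tableofcontents

\section{The model of the snake-like robot}\label{smodel}
Let $f_0=f_1=1$ and $f_{n+2}=f_{n+1}+f_n$. Since $\varphi^2=\varphi+1$, induction gives
\begin{equation}\label{growth}
\varphi^{n-1}\leq f_n\leq\varphi^n .
\end{equation}
Fix a scaling ratio $q>\varphi$ and an angle $\omega\in(0,\pi)$. Two sequences $\mathbf u=(u_n)_{n\geq0}$ and $\mathbf v=(v_n)_{n\geq0}$ in $\{0,1\}^\infty$ control the extensions and the rotations, respectively. They place the end effector at
$$x(\mathbf u,\mathbf v):=\sum_{n=0}^\infty u_n\frac{f_n}{q^n}\,e^{-i\omega(v_0+\dots+v_n)}.$$
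The set $W_{\infty,q,\omega}$ of all these points is the \emph{asymptotic reachable workspace}.

For $z\in\CC$ with $|z|>\varphi$ let
$$R_\infty(z):=\left\{\sum_{n=0}^\infty u_n\frac{f_n}{z^n}\;\middle|\;\mathbf u\in\{0,1\}^\infty\right\}.$$
All these series converge absolutely by \eqref{growth}. The possible total lengths of the manipulator form the set $R_\infty(q)$. By the Fibonacci recursion the largest of them is
$$S(q):=\sum_{n=0}^\infty\frac{f_n}{q^n}=\frac{q^2}{q^2-q-1}.$$

\begin{theorem}\label{length}
If $q\in(\varphi,1+\sqrt3]$ then $R_\infty(q)=[0,S(q)]$. If $q>1+\sqrt3$ then $R_\infty(q)$ is disconnected.
\end{theorem}

The proof is given in Section \ref{sreal}.

Now let $p$ be a positive integer. By \eqref{growth}, the sum $\sum_{k\geq0}f_{pk}/q^{pk}$ decreases continuously and strictly from $+\infty$ to $1$ as $q$ runs over $(\varphi,\infty)$. As in \cite{LLV}, we denote by $q(p)$ the point where it equals $2$. Hence, for $q>\varphi$,
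\begin{equation}\label{threshold}
q\leq q(p)\quad\Longleftrightarrow\quad\sum_{k=1}^\infty\frac{f_{pk}}{q^{pk}}\geq1.
\end{equation}
Solving $S(q)=2$ gives $q(1)=1+\sqrt3$.

\begin{theorem}\label{workspace}
Let $\omega\in(0,\pi)$ and let $p$ be a positive integer with $p\omega\in\pi\ZZ$, as is the case when $\omega=2\pi d/p$ for an integer $d$. If $q\in(\varphi,q(p)]$ then $W_{\infty,q,\omega}$ contains a neighborhood of the origin. More precisely, it contains $R_\infty(qe^{i\omega})$, which is a convex polygon with the origin in its interior.
\end{theorem}

The proof is given in Section \ref{scomplex}.

\section{A relaxed Fibonacci control system}\label{scontrol}
We begin with a well-known inequality and its counting proof; see \cite{BQ03}.

\begin{lemma}\label{super}
For all $m,n\geq0$ one has $f_{m+n}\geq f_mf_n$.
\end{lemma}
\begin{proof}
There are $f_n$ ways of writing $n$ as an ordered sum of $1$'s and $2$'s, as one sees by removing the last summand. Concatenating such a sum for $m$ with one for $n$ gives one for $m+n$, and different pairs give different results.
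\end{proof}

Fix $z$ with $|z|>\varphi$ and write $b_n:=f_n/z^n$. Allowing the links to be partially extended, we obtain the convex sets
$$Z_n:=\left\{\sum_{k=n}^\infty t_kb_k\;\middle|\;t_k\in[0,1]\right\},\qquad n\geq0.$$
Below, $A+B$ stands for $\{a+b\mid a\in A,\ b\in B\}$.

\begin{proposition}\label{relax}
If $z^p$ is real and $\varphi<|z|\leq q(p)$, then $R_\infty(z)=Z_0$, and this set is a sum of $p$ segments.
\end{proposition}
\begin{proof}
Since $z^p$ is real, the vectors $b_n,b_{n+p},b_{n+2p},\dots$ are parallel. Their combinations with coefficients in $[0,1]$ form a closed segment $J_n\subset\RR b_n$ of length $\sum_{k\geq0}|b_{n+pk}|$, and
$$Z_n=J_n+J_{n+1}+\dots+J_{n+p-1}.$$
By Lemma \ref{super} and \eqref{threshold}, the length of $J_{n+p}$ is
\begin{equation}\label{key}
\sum_{k=1}^\infty|b_{n+pk}|\;\geq\;|b_n|\sum_{k=1}^\infty|b_{pk}|\;\geq\;|b_n|.
\end{equation}
So there is no gap between $J_{n+p}$ and its translate by $b_n$, that is,
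$$J_n=[0,1]\,b_n+J_{n+p}=\{0,b_n\}+J_{n+p}.$$
Substituting in the formula for $Z_n$, we get
\begin{equation}\label{step}
Z_n=\{0,b_n\}+Z_{n+1}.
\end{equation}
Given $x\in Z_0$, we can therefore choose $u_0,u_1,\ldots\in\{0,1\}$ one after the other so that $x-\sum_{k<n}u_kb_k\in Z_n$ for every $n$. The points of $Z_n$ have modulus at most $\sum_{k\geq n}|b_k|$, which tends to $0$, so $x=\sum_ku_kb_k\in R_\infty(z)$. The inclusion $R_\infty(z)\subseteq Z_0$ is trivial.
\end{proof}

\subsection{The reachable set in the real case}\label{sreal}
Here $z=q$ and $p=1$.

\begin{proof}[Proof of Theorem \ref{length}]
If $q\leq q(1)=1+\sqrt3$, Proposition \ref{relax} gives $R_\infty(q)=Z_0=[0,S(q)]$. If $q>q(1)$, the sums with $u_0=0$ are at most $S(q)-1<1$, while those with $u_0=1$ are at least $1$.
\end{proof}

\begin{remark}
For $z=q\leq1+\sqrt3$ the choice $u_n=1$ is admissible in the proof of Proposition \ref{relax} exactly when $x-\sum_{k<n}u_kb_k\geq b_n$. Making this choice whenever possible, one recovers the greedy algorithm of \cite[Theorem 12]{LLV}.
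\end{remark}

\subsection{The reachable set in the complex case}\label{scomplex}
Here $z=qe^{i\omega}$.

\begin{proof}[Proof of Theorem \ref{workspace}]
The control $\mathbf v=(0,1,1,\dots)$ shows that $R_\infty(z)\subseteq W_{\infty,q,\omega}$. By Proposition \ref{relax}, $R_\infty(z)=Z_0$ is a finite sum of segments, hence a convex polygon. Since $0<\omega<\pi$, the root of unity $e^{-i\omega}$ has order $m\geq3$. Put $\varepsilon:=\min_{n<m}|b_n|$. For $0\leq n<m$ the point $\varepsilon e^{-i\omega n}$ lies in $[0,1]\,b_n\subseteq Z_0$. By convexity, $Z_0$ contains the regular $m$-gon with these vertices, whose center is the origin.
\end{proof}

A polygonal neighborhood symmetric about the origin is then given by $R_\infty(z)\cap(-R_\infty(z))$.

\subsection{Some remarks on the threshold}\label{sthreshold}
The proofs of Theorems \ref{length} and \ref{workspace} are complete, and this subsection only discusses the role of $q(p)$. If $\omega=2\pi d/p$ with $p$ even, Theorem \ref{workspace} applies with $p/2$ in place of $p$. This enlarges the range of $q$, because $q(p/2)>q(p)$ by \eqref{threshold}.

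\begin{example}
Since $\frac24+\frac5{16}+\frac{13}{64}>1$, we have $2<q(2)$, and so $R_\infty(2i)$ is a rectangle. This is asserted in \cite[Example 13]{LLV}, but it does not follow from the threshold $q(4)$. Indeed $\varphi^4<7$ gives $\sum_{k\geq1}f_{4k}/16^k<7/9$, whence $q(4)<2$.
\end{example}

After this improvement the threshold is optimal for convexity. The proof is the support line argument known for constant weights, see \cite[Theorem 3.4]{Esp26}.

\begin{proposition}
Let $|z|>\varphi$. Then $R_\infty(z)$ is convex if and only if there is a positive integer $p$ such that $z^p$ is real and $|z|\leq q(p)$.
\end{proposition}
\begin{proof}
Sufficiency is Proposition \ref{relax}. For necessity let $I:=\{n\geq1\mid z^n\in\RR\}$. Maximizing the imaginary part of $\sum_nu_nb_n$ determines $u_n$ when $b_n\notin\RR$ and leaves the other digits free. Hence the highest points of $R_\infty(z)$ form a translate of $E\cup(1+E)$, where
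$$E:=\Big\{\sum_{n\in I}u_nb_n\;\Big|\;u_n\in\{0,1\}\Big\}\subset\RR.$$
If $R_\infty(z)$ is convex, then $E\cup(1+E)$ is an interval, so the diameter $\sum_{n\in I}|b_n|$ of $E$ is at least $1$. In particular $I$ is not empty. It consists of the positive multiples of its least element $p$, and \eqref{threshold} gives $|z|\leq q(p)$.
\end{proof}

\begin{remark}
The threshold is not optimal for local controllability. Let $\omega$ and $p$ be as in Theorem \ref{workspace}, and assume only $\varphi<q<2^{1/p}\varphi$. As $f_{n+1}/f_n\to\varphi$, there is $N$ such that $|b_{n+p}|\geq|b_n|/2$ for all $n\geq N$. For these $n$ we have $\sum_{k\geq1}|b_{n+pk}|\geq|b_n|$, and hence \eqref{step}. It follows as before that $Z_N\subseteq R_\infty(z)$ and, using $b_N,\dots,b_{N+m-1}$, that $Z_N$ is a neighborhood of the origin. Finally $q(p)<2^{1/p}\varphi$ by \eqref{threshold}, because $f_n<\varphi^n$ for $n\geq1$.
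\end{remark}

\section{The reachable set and Iterated Function Systems}\label{sifs}
Let $|z|>\varphi$, let $s(\mathbf u):=\sum_nu_nf_n/z^n$ and let $\sigma\mathbf u:=(u_1,u_2,\dots)$. Then $R_\infty(z)$ is the projection on the first coordinate of
$$Q_\infty(z):=\{(s(\mathbf u),s(\sigma\mathbf u))\mid\mathbf u\in\{0,1\}^\infty\}\subset\CC^2.$$
This set is compact, being a continuous image of $\{0,1\}^\infty$. Consider the maps
$$F_u(x,y):=\Big(u+\frac xz+\frac y{z^2},\,x\Big),\qquad u\in\{0,1\}.$$
In \cite[Theorem 26]{LLV} the set $Q_\infty$ is obtained as the attractor, in the sense of \cite{Hut81}, of their $k$-fold compositions, with $k$ so large that these contract the Euclidean norm. The usual device of an adapted norm removes the restriction on $k$. Put
$$\theta:=\varphi/|z|<1,\qquad\|(x,y)\|:=\max\{|x|,\theta|y|\}.$$

\begin{theorem}
Let $|z|>\varphi$ and $k\geq1$. The $k$-fold compositions of $F_0$ and $F_1$ are contractions of ratio at most $\theta^k$ for $\|\cdot\|$, and their attractor is $Q_\infty(z)$. They are also Euclidean contractions if $\sqrt2\,\theta^{k-1}<1$.
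\end{theorem}
\begin{proof}
If $\|(x,y)\|\leq1$, then $\theta|x|\leq\theta$ and
$$\Big|\frac xz+\frac y{z^2}\Big|\leq\frac1{|z|}\Big(1+\frac1\varphi\Big)=\theta.$$
So $F_0$ and $F_1$ have ratio at most $\theta$. The Fibonacci recursion gives $s(\mathbf u)=u_0+s(\sigma\mathbf u)/z+s(\sigma^2\mathbf u)/z^2$, that is,
$$F_{u_0}\big(s(\sigma\mathbf u),s(\sigma^2\mathbf u)\big)=\big(s(\mathbf u),s(\sigma\mathbf u)\big).$$
Hence $Q_\infty(z)$ is fixed by the operator $\mathcal F(X):=F_0(X)\cup F_1(X)$. For every non-empty compact $X$, the Hausdorff distance induced by $\|\cdot\|$ then satisfies
$$d_H\big(\mathcal F^{kn}(X),Q_\infty(z)\big)\leq\theta^{kn}d_H\big(X,Q_\infty(z)\big)\to0\qquad\text{as }n\to\infty.$$
The last assertion holds because the Euclidean norm lies between $\|\cdot\|$ and $\sqrt2\,\theta^{-1}\|\cdot\|$.
\end{proof}

\section{Conclusions}
The length theorem and the local controllability theorem of \cite{LLV} both reduce to the single estimate \eqref{key}. That estimate does not use the Fibonacci recursion, except through Lemma \ref{super}. Consequently the proof of Proposition \ref{relax} applies unchanged to any positive weights with $g_{m+n}\geq g_mg_n$, provided that $z^p$ is real, $\sum_ng_n|z|^{-n}$ converges and $\sum_{k\geq1}g_{pk}|z|^{-pk}\geq1$. We have not determined the exact range of $q$ for local controllability, nor treated local controllability when $\omega/\pi$ is irrational.

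\end{document}
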